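\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\hPr}{\widehat{\Pr}}
\newcommand{\hP}{\hat P}
\newcommand{\hV}{\hat V}
\newcommand{\hT}{\hat T}
\newcommand{\hPi}{\hat\Pi}
\newcommand{\hpsi}{\hat\psi}
\newcommand{\Seff}{S_{\mathrm{eff}}}
\newcommand{\Sall}{S_{\mathrm{all}}}
\newcommand{\rl}{\underline{r}}
\newcommand{\ru}{\overline{r}}
\newcommand{\unu}{\underline{\nu}}
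\newcommand{\ob}{\bar b}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\Var}{\operatorname{Var}}

\title{Minimax-optimal auto-exploration for online reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted reinforcement learning from a single trajectory, where actions are drawn from the current policy and that policy must become $\epsilon$-optimal at every state. Ju and Lan showed that $\tilde O(\epsilon^{-2})$ samples suffice when an optimal policy is ergodic, with a constant that is exponential in its mixing time. We remove this exponential and determine the optimal leading term. If some optimal policy is irreducible, a parameter-free on-policy method needs
$\tilde O\big(\Seff|\cA|\spn(V^*)(1-\gamma)^{-2}\epsilon^{-2}\big)$
samples, plus a polynomial term of order $\epsilon^{-1}$. This is the generative-model rate with the number of states replaced by a quantity $\Seff$ defined by the hitting times of optimal policies. The guarantee holds for all accuracies and all later iterates simultaneously, and it also covers the cost paid while learning. A matching lower bound holds for every online method, on-policy or not. If the problem is only communicating, an off-policy variant is still optimal, while a uniform on-policy $\epsilon^{-2}$ guarantee is impossible. The method is model-based and plans by convex programming.
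\end{abstract}

\section{Introduction}
Consider a discounted Markov decision process (MDP) with $S$ states, $A$ actions, discount factor $\gamma$ and horizon $H=(1-\gamma)^{-1}$. In reinforcement learning (RL) the dynamics are unknown, and we want a policy whose value is within $\epsilon$ of the optimal value $V^*$ at every state. A generative model samples any state-action pair on request. With such a model, $\tilde O(SAH^3\epsilon^{-2})$ samples suffice~\cite{azar}, and this improves to $\tilde O(SA(1+\sigma)H^2\epsilon^{-2})$ in terms of the span $\sigma=\max V^*-\min V^*\le H$~\cite{zc,zcplug}.

In the online model the learner sees one trajectory, without resets, and must travel to a state in order to sample it. An \textit{on-policy} learner faces a further restriction, because the policy that does the traveling is also the one that has to converge. Li and Lan~\cite{lilan} obtained an $\epsilon^{-2}$ rate for stochastic policy mirror descent (SPMD) under a mixing assumption on every iterate. Nanda and Chen~\cite{nanda} avoid that assumption for Q-learning, with bounds that deteriorate as the sampling policy becomes greedy.

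Ju and Lan~\cite{julan} gave the first on-policy $\epsilon^{-2}$ bound that depends only on the MDP, and called this \textit{auto-exploration}. They assume that a deterministic optimal policy $\pi^*$ has a stationary distribution $\nu^*\ge\unu>0$ and that
\begin{equation}\label{eq:mix}
\|P_{\pi^*}^t(s,\cdot)-\nu^*\|_1\le C^*\rho^{t+1}\quad\text{for all $s$ and $t\ge1$},
\end{equation}
where $C^*\ge1$ and $\rho\in(0,1)$. In terms of the mixing time $\ob=\lceil\log(C^*/\unu)/\log(1/\rho)\rceil$, their main theorem bounds the number of samples by
\begin{equation}\label{eq:JL}
\tilde O\Big(\frac{A^{2-p}H^5}{(1-\rho)\,\unu^3\,\epsilon^2}\cdot\big(AH\log(1/\delta)\big)^{2\ob}\Big),\qquad p=\frac1{2+\log_2H},
\end{equation}
where $\delta$ is the failure probability. Their method does take exponential time on some instances (subsection~\ref{sec:difficulty}). It has been unclear whether on-policy learning must pay such a price.

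\subsection{Contributions and paper outline}
We show that it need not. For a set of states $G$, let $d(G)$ be the expected time that the best \emph{optimal} policy needs to reach $G$ from the worst starting state. Define the \textit{effective number of states}
\[
\Seff=\max_{G\ne\varnothing}\ |G|\,\big(1+d(G)/H\big).
\]
Our main result, Theorem~\ref{thm:main}, gives an on-policy method all of whose iterates are $\epsilon$-optimal at every state after
\begin{equation}\label{eq:intro}
\tilde O\Big(\Seff\,A\,H^2\Big[\frac{\sigma}{\epsilon^2}+\frac{S^2}{\min\{\epsilon,1\}}\Big]\Big)
\end{equation}
samples. Here $\tilde O$ hides only absolute constants and logarithms. The result strengthens the main theorem of~\cite{julan} in four ways.

First, under~\eqref{eq:mix} the leading term of~\eqref{eq:intro} is $\tilde O\big(A(SH^2+\ob H/\unu)\min\{\ob,H\}\epsilon^{-2}\big)$. The whole bound is polynomial in $\ob$, and up to logarithms it is below~\eqref{eq:JL} for every $\epsilon\in(0,H]$. Second, we only need an optimal policy that is irreducible. It may be periodic or randomized. Third, $\epsilon$ is not an input, and the guarantee covers every later iterate as well as the cost that the learner pays. Fourth, the leading term is optimal up to logarithms, jointly in $\Seff$, $A$, $H$, $\sigma$ and $\epsilon$, even among off-policy methods (Theorem~\ref{thm:lower}).

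Ju and Lan ask whether the assumption on the optimal policy can be dropped. For communicating MDPs we show that it can if off-policy sampling is allowed (Theorem~\ref{thm:off}), and that it cannot if all iterates must converge at the $\epsilon^{-2}$ rate (Proposition~\ref{prop:third}).

Our method is not a variant of SPMD. It stores an empirical model and solves convex programs, so it uses more memory and computation. We do not treat function approximation, and we do not claim that the second term of~\eqref{eq:intro} is sharp. That term is dominated once $\epsilon\le\min\{1,\sigma/S^2\}$.

Section~\ref{sec:basics} collects the structural tools. Section~\ref{sec:method} presents and analyzes the method, and Section~\ref{sec:lower} proves the lower bounds.

\subsection{Other related works}
\noindent\textit{Off-policy learning from one trajectory.}
Recent guarantees for a fixed behavior policy~\cite{hamza,lee} scale with the inverse of its smallest stationary probability, which can be exponential in $S$ even when the diameter $D$ is small. Tarbouriech et al.~\cite{gosprl} collect any $n$ prescribed samples in $\tilde O(nD+D^{3/2}S^2A)$ steps. Combined with the generative rate, this gives the leading term $DSA(1+\sigma)H^2\epsilon^{-2}$, the best diameter-based bound that we know for our objective. Theorem~\ref{thm:off} replaces the factor $D$ by at most $1+D/H$. Instance-dependent bounds as $\delta\to0$ are given in~\cite{navigating}.

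The closest recent work is that of Wang~\cite{wang}, who improves on~\cite{tuynman} for the \emph{average-reward} criterion. Using inverse-count exploration, Wang obtains $\tilde O(SA(1+B_*)\epsilon^{-2}+SAD\epsilon^{-1})$ samples plus a startup cost, where $B_*$ is the optimal bias span. The coverage bounds there are close in spirit to the diameter form of Theorem~\ref{thm:off}, but they concern neither discounted values nor the quality of the sampling policy. Travel costs nothing in the leading term of that problem. Theorem~\ref{thm:lower} shows that the discounted problem is different.

\medskip
\noindent\textit{Uniform last-iterate guarantees.}
Liu et al.~\cite{uli} introduced the requirement that every late iterate be near-optimal. They meet it in episodic MDPs by exploring with the policies that survive elimination. Their method is computationally inefficient and suboptimal in $S$ and the horizon. Constraints on occupancy measures replace explicit elimination in~\cite{coverage}. We use both ideas. Both papers rely on resets and measure the value at the initial distribution only.

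\medskip
\noindent\textit{Borrowed techniques.}
Bonuses of order $1/n$ come from~\cite{menard}, and optimistic travel toward under-sampled states from~\cite{kearns,gosprl}. Our halving of the target set is analogous to Matthews' bound on cover times~\cite{matthews}. Other sources are credited where they are used.

\subsection{Notation}
We write $\Delta$ for the probability simplex over the actions and $\spn(f)=\max f-\min f$. Inequalities between functions hold pointwise, and $C$ is an absolute constant that may change between lines. For distributions $\mu,\mu'$, let $\Hel^2(\mu,\mu')=\sum_s(\sqrt{\mu(s)}-\sqrt{\mu'(s)})^2$. We use the standard inequalities $\mathrm{TV}^2\le\Hel^2\le\mathrm{KL}\le\chi^2$.

\section{New structural results for near-optimal policies}\label{sec:basics}

\subsection{Background on MDPs}
We use the regularized model of~\cite{julan}. The sets $\cS$ and $\cA$ have sizes $S,A\ge2$, and $\cZ=\cS\times\cA$. The discount factor $\gamma\in(0,1)$ is known. Playing $z=(s,a)$ reveals a deterministic cost $c(z)$ and a next state drawn from the unknown distribution $P_z$. Each state has a known, convex and continuous regularizer $p\mapsto h^p(s)$ on $\Delta$, possibly zero, with $c(s,a)+h^p(s)\in[0,1]$. After moving a constant from $h$ to $c$ we have $\min_ph^p(s)=0$, so both take values in $[0,1]$.

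Functions on $\cZ$ extend linearly to $p\in\Delta$, as in $c(s,p)=\sum_ap(a)c(s,a)$ and $P_{s,p}=\sum_ap(a)P_{s,a}$. A policy is a map $\pi:\cS\to\Delta$. For a function $f$ on $\cS\times\Delta$, put
\[
\cV^\pi[f](s)=\E^\pi_s\sum_{t\ge0}\gamma^tf(s_t,\pi(s_t)).
\]
The value of $\pi$ is $V^\pi=\cV^\pi[c+h]$. Let $T_pV(s)=c(s,p)+h^p(s)+\gamma P_{s,p}V$. The optimal value solves $V^*=\min_pT_pV^*$, and we set $\sigma=\spn(V^*)$. The optimal advantage and the optimality gap are
\[
\psi(s,p)=T_pV^*(s)-V^*(s)\in[0,H],\qquad g^\pi=V^\pi-V^*=\cV^\pi[\psi]\in[0,H].
\]
The function $\psi(s,\cdot)$ is convex. We write $\Pi(\eta)=\{\pi:g^\pi\le\eta\}$ for the policies that are $\eta$-optimal at every state.

We need the following span form of the total variance bound, in the manner of~\cite{azar,zc}.

\begin{lemma}\label{lem:var}
Let $v(z)=\Var_{P_z}(V^*)$. Every policy satisfies $\cV^\pi[v]\le3H\sigma$.
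\end{lemma}
\begin{proof}
Let $f=V^*-\min V^*\in[0,\sigma]$ and $z=(s,a)$. Since $V^*(s)\le1+P_zV^*$, we have $f(s)^2-(P_zf)^2\le2\sigma$. Together with $(1-\gamma)\sigma^2\le\sigma$, this gives $v(z)\le\gamma P_z(f^2)-f(s)^2+3\sigma$. Under $\cV^\pi$, the first two terms telescope to $-f^2\le0$.
\end{proof}

\subsection{The difficulty of exploration}\label{sec:difficulty}
The main theorem rests on one assumption.

\begin{assumption}\label{asmp}
Some optimal policy, possibly randomized, induces an irreducible Markov chain.
\end{assumption}

For nonempty $G\subseteq\cS$, let $\tau_G=\inf\{t\ge0:s_t\in G\}$ and
\begin{equation}\label{eq:Seff}
d(G)=\inf_{\pi\in\Pi(0)}\max_s\E_s^\pi\tau_G,\qquad \Seff=\max_{G\neq\varnothing}|G|\Big(1+\frac{d(G)}H\Big).
\end{equation}
Assumption~\ref{asmp} gives $S\le\Seff<\infty$. The next lemma relates our parameters to those of~\cite{julan}.

\begin{lemma}\label{lem:compare}
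Under~\eqref{eq:mix}, we have $\Seff\le S+2\ob/(H\unu)$ and $\sigma\le\min\{2\ob,H\}$.
\end{lemma}
\begin{proof}
Each row of $P_{\pi^*}^{\ob}$ is within $\unu/2$ of $\nu^*$ in total variation, so all entries are at least $\unu/2$. Inspecting the chain every $\ob$ steps gives $d(G)\le2\ob/(|G|\unu)$. Any two rows are within $\unu\le1/2$ of each other, so unrolling $V^*$ for $\ob$ steps gives $\sigma\le\ob+\sigma/2$.
\end{proof}

A standard combination lock shows that the method of~\cite{julan} can take exponential time when $\Seff$ is small. The states are $1,\dots,S$. Action 1 costs nothing, and moves from $s$ to $\min\{s+1,S\}$ with probability $1-1/S$ and to state 1 otherwise. Every other action costs 1 and moves to state 1. From anywhere, the optimal policy visits any given state within $S$ steps with probability at least $1/(eS)$, so $\Seff\le4S^3$. The first iteration in~\cite{julan} runs the uniform policy until every state has been seen. From state 1, this takes at least $A^{S-1}/2$ steps with probability at least $1/2$.

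\subsection{Near-optimal policies control all actions}
An on-policy learner can only collect the data that near-optimal policies generate. The following lemma explains why this is enough. Think of $\xi$ as a bound on the estimation error. If $\xi$ accumulates slowly along every near-optimal policy, then at every action it is at most half of the advantage, up to a small telescoping term.

\begin{lemma}\label{lem:global}
Let $\xi:\cZ\to[0,\infty)$ and $\eta>0$. Suppose $\|\cV^\pi[\xi]\|_\infty<\eta/2$ for every $\pi\in\Pi(\eta)$. Then there is $u:\cS\to[0,\eta/2]$ such that
\begin{equation}\label{eq:u}
\xi(s,p)+\gamma P_{s,p}u\le u(s)+\tfrac12\psi(s,p)\qquad\text{for all }s\in\cS,\ p\in\Delta.
\end{equation}
\end{lemma}
\begin{proof}
Let $u^\pi=\cV^\pi[\xi-\psi/2]=\cV^\pi[\xi]-g^\pi/2$, which is continuous in $\pi$. The set $\mathcal K=\{\pi\in\Pi(\eta):u^\pi\ge0\}$ is compact and contains the optimal policies. Choose $\pi\in\mathcal K$ maximizing $\sum_su^\pi(s)$, and put $u=u^\pi$. Then $0\le u\le\eta/2$, and $g^\pi\le2\cV^\pi[\xi]<\eta$ at every state.

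Suppose~\eqref{eq:u} fails at $(s,p)$. We take a conservative improvement step~\cite{kakade}: obtain $\pi'$ from $\pi$ by replacing $\pi(s)$ with $(1-\alpha)\pi(s)+\alpha p$, where $\alpha\in(0,1)$. Since $\xi-\psi/2$ is concave in the action distribution,
\[
(\xi-\psi/2)(q,\pi'(q))+\gamma P_{q,\pi'(q)}u\ge u(q)\qquad\text{for all }q\in\cS,
\]
with strict inequality at $q=s$. Hence $u^{\pi'}\ge u$, strictly at $s$. For small $\alpha$, continuity gives $g^{\pi'}\le\eta$. Then $\pi'\in\mathcal K$, which contradicts the choice of $\pi$.
\end{proof}

\subsection{Comparing two models along a trajectory}
A \textit{run} starts at a given state and follows a rule that, at each step, uses the past and auxiliary coins either to stop or to play an action. The same rule can be executed under different transition kernels. The next bound does not depend on the length of the run. It is a form of the Hellinger change of measure used in~\cite{foster}, and Appendix~\ref{app:basics} gives a direct proof.

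\begin{lemma}\label{lem:change}
Let $K,K'$ be transition kernels, and let $r(z)\ge\min\{1,6\Hel^2(K_z,K'_z)\}$ for all $z$. Consider a run that stops almost surely under both kernels, and a function $Y\in[0,1]$ of the run and its coins. Then
\[
\E_KY\le2\,\E_{K'}\Big[Y+\sum_tr(z_t)\Big],
\]
where the sum is over the pairs played during the run.
\end{lemma}

\section{Auto-exploration among near-optimal policies}\label{sec:method}

\subsection{Review of the empirical model}
Let $n(z)$ be the number of plays of $z$ so far, and let $\hP_z$ be the empirical distribution of its successors. Put $\hat c(z)=c(z)$ if $n(z)\ge1$. If $n(z)=0$, put $\hat c(z)=0$ and let $\hP_z$ be uniform. Hats denote quantities in the MDP $(\hP,\hat c,h)$. Thus $\hV$ is its optimal value, $\hpsi\ge0$ its optimal advantage, $\hat g^\pi=\hV^\pi-\hV$ its optimality gap, and $\hat\pi$ one of its optimal policies.

Fix $\delta\in(0,1)$. Define $\iota(n)=\ln(8SA(n+1)/\delta)$ and
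\[
\beta(z)=\frac{\iota(n(z))}{n(z)+1},\qquad \rl(z)=\min\{1,24S\beta(z)\},\qquad \ru(z)=\min\{1,24S^2\beta(z)\}.
\]
These three functions of $z$ never increase as data accumulate. We call the data \textit{valid} if, at all times so far and for all $z$,
\begin{equation}\label{eq:valid}
\Hel^2(\hP_z,P_z)\le4S\beta(z),\qquad |(\hP_z-P_z)V^*|\le\sqrt{8v(z)\beta(z)}+3H\beta(z).
\end{equation}
Validity is determined by the past. The following routine fact is proved in Appendix~\ref{app:method}.

\begin{lemma}\label{lem:valid}
For any sampling rule, the data remain valid forever with probability at least $1-\delta/4$.
\end{lemma}

\subsection{A parameter-free exploration scheme}\label{sec:scheme}
After every action the learner tosses a coin, the \textit{clock}, which rings with probability $1-\gamma$. The rings cut the trajectory into \textit{blocks}. They do not reset the state. The expected sum of $f$ over a block played by $\pi$ is exactly $\cV^\pi[f]$.

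A \textit{leg} $(s,\pi,r,G)$ is a run specified by a starting state, a policy, an \textit{alarm rate} $r:\cZ\to[0,1]$ and a target $G\subseteq\cS$. It repeats the following step. If the current state lies in $G$, the leg stops with a \textit{hit}. Otherwise it plays an action from $\pi$, tosses a coin that raises an \textit{alarm} with probability $r(z)$ for the pair $z$ just played, and tosses the clock. An alarm or a ring stops the leg. Alarms are simulated by the learner, and they signal visits to poorly sampled pairs.

Given an accuracy $\eta$ and the current empirical model, define
\[
\hPi=\{\pi:\hat g^\pi\le4\eta\},\qquad X(q)=\{\pi(q):\pi\in\hPi\}\subseteq\Delta .
\]
A leg with policy $\pi$ is \textit{admissible} if
\begin{equation}\label{eq:adm}
\pi(q)\in X(q)\ \text{ for all }q,\qquad\text{and}\qquad \hE\sum_{t\in\text{leg}}\hpsi(s_t,\pi(s_t))\le4\eta .
\end{equation}
A leg never outlasts its block, so every leg whose policy lies in $\hPi$ is admissible. The set $\hPi$ need not be convex. We use the relaxation~\eqref{eq:adm} because it is convex in the occupancy measure of the leg.

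Algorithm~\ref{alg} works in \textit{stages}, and halves $\eta$ from one stage to the next. Within a stage it maintains a set $U$ of unresolved states. It computes the set $G\subseteq U$ of states from which some admissible leg is still likely to raise an alarm. If $G$ is at most half of $U$, it replaces $U$ by $G$. Otherwise it makes a \textit{trip} to $G$. A \textit{round} is a part of a stage in which $U$ is constant, so a stage has at most $R=\lfloor\log_2S\rfloor+1$ rounds.

\begin{algorithm}[t]
\caption{Auto-exploration among near-optimal policies (input: $\delta$)}\label{alg}
\begin{algorithmic}[1]
\For{stage $j=0,1,2,\dots$}
  \State Refresh the empirical model. Set $\eta=2^{-j}H$, $\hat\sigma=\spn(\hV)+2\eta$ and $U=\cS$.
  \State Set $\theta=\min\{S^2\eta^2/\hat\sigma,\ \eta,\ 1\}/(800RH)$.
  \While{$U\ne\varnothing$}
    \State Refresh the model, $\rl$ and $\ru$. Set $r=\ru$ on $U\times\cA$ and $r=\rl$ elsewhere.
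    \State $G=\{s\in U:\text{some admissible leg }(s,\pi,r,\varnothing)\text{ has }\hPr(\text{alarm})>\theta\}$.\label{line:G}
    \State \textbf{if} $|G|\le|U|/2$ \textbf{then} set $U=G$ \textbf{else} make a trip to $G$ (Steps 1--3).
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

The model and the alarm rates are frozen during a trip, which has three steps.

\medskip
\noindent\textbf{Step 1: Travel.}
Put $w_0=0$. For $i\ge1$, let $w_i(s)$ be the maximum, over admissible legs $(s,\pi,\rl,G)$, of
\[
\hE\big[\mathbf 1\{\text{hit or alarm}\}+\mathbf 1\{\text{neither}\}\,w_{i-1}(\text{final state})\big].
\]
Let $k$ be the least index with $w_k\ge1/8$ at the current state. For $i=k,\dots,1$, play a leg attaining $w_i$ at the state then occupied, and stop at the first hit or alarm.

\noindent\textbf{Step 2: Probe.}
If travel ends with a hit at $s\in G$, play the leg that placed $s$ in $G$ in line~\ref{line:G}.

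\noindent\textbf{Step 3: Finish the block.}
If the last leg ended without a ring, follow $\hat\pi$ until the clock rings. This is an admissible leg with alarm rate zero.

\medskip
A trip consists of between $1$ and $k$ whole blocks, and each block contains at most three legs. The \textit{iterate} $\pi_t$ is a policy in $\hPi$ that agrees at $s_t$ with the policy of the current leg. It exists by~\eqref{eq:adm}. Hence $a_t\sim\pi_t(s_t)$ at every time $t=0,1,\dots$, and the method is on-policy.

The method is well defined because $\min_z\rl(z)>0$. This makes $k$ finite. Since $\theta\to0$, it also prevents infinitely many stages from passing without a trip. The next lemma, proved in Appendix~\ref{app:method}, shows that the planning is tractable. As in~\cite{julan}, we treat convex subproblems as solved exactly.

\begin{lemma}\label{lem:compute}
The sets $X(s)$ and the iterates can be obtained by solving $S+1$ known MDPs at each refresh. Each test in line~\ref{line:G} and each value $w_i(s)$ is given by a convex program in at most $SA$ variables whose optimum is attained. These programs are linear when $h=0$.
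\end{lemma}

With valid data we have $\rl(z)\ge\min\{1,6\Hel^2(\hP_z,P_z)\}$. Consider a finite sequence of legs with alarm rates at least $\rl$ that is abandoned at the first alarm. In either model, the expectation of $\sum_t\rl(z_t)$ is at most the expected number of alarms, which is the probability of an alarm. Lemma~\ref{lem:change} therefore gives
\begin{equation}\label{eq:four}
\tfrac14\hPr(E)\le\Pr(E)\le4\hPr(E)\qquad\text{for every event }E\supseteq\{\text{alarm}\}.
\end{equation}

\subsection{Completing a stage implies accuracy}
We first show that the iterates and the legs are near-optimal in the true MDP.

\begin{proposition}\label{prop:acc}
Suppose the data are valid at a refresh in the stage with accuracy $\eta$. Then
\begin{enumerate}
\item[(a)] $\|\hV-V^*\|_\infty\le\eta$;
\item[(b)] $\Pi(\eta)\subseteq\hPi$;
\item[(c)] every admissible leg satisfies $\E\sum_{t\in\text{leg}}\psi(s_t,\pi(s_t))\le36\eta$. In particular, $\hPi\subseteq\Pi(36\eta)$.
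\end{enumerate}
\end{proposition}
\begin{proof}
The last inclusion follows from the first claim in (c), applied to the legs $(s,\pi,0,\varnothing)$. We use induction on the stage. In stage $0$ all claims hold because values and gaps lie in $[0,H]$. Suppose they hold throughout a completed stage with accuracy $\eta$. We prove them for the next stage, whose accuracy is $\eta'=\eta/2$. Part (a) gives
\begin{equation}\label{eq:span}
\sigma\le\hat\sigma\le\sigma+4\eta .
\end{equation}

\noindent\textbf{Coverage.}
Fix $\pi\in\Pi(\eta)$. Consider the moment when a round ends, and let $L=U\setminus G$ be the set of states it removes. For $s\in L$, the leg $(s,\pi,r,\varnothing)$ is admissible by (b). Its alarm probability is thus at most $\theta$ under $\hP$, and at most $4\theta$ under $P$ by~\eqref{eq:four}.

Now run $\pi$ for one block under $P$, and at each step toss a coin with heads probability $\ru(z_t)\mathbf 1_L(s_t)\le r(z_t)$. From a state of $L$, the chance of at least one head is at most $4\theta$. By the strong Markov property at $\tau_L$, the same holds from every state. Restarting after the first head shows that the largest expected number of heads, $m=\|\cV^\pi[\ru\mathbf 1_L]\|_\infty$, satisfies $m\le4\theta(1+m)$. Hence $m\le8\theta$.

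The sets $L$ of the stage partition $\cS$, there are at most $R$ of them, and $\ru$ never increases. So at the end of the stage,
\begin{equation}\label{eq:cover}
H\,\cV^\pi[\ru]\le8RH\theta=\tfrac1{100}\min\{S^2\eta^2/\hat\sigma,\ \eta,\ 1\}\qquad\text{for all }\pi\in\Pi(\eta).
\end{equation}

\noindent\textbf{Bellman error.}
Using the value of $\ru$ at the end of the stage, define
\[
\xi=S^{-1}\sqrt{v\,\ru/3}+2\eta\sqrt{\ru}+2H\ru .
\]
For $\pi\in\Pi(\eta)$, the Cauchy--Schwarz inequality, Lemma~\ref{lem:var}, \eqref{eq:span} and~\eqref{eq:cover} give
\[
\cV^\pi[\xi]\le S^{-1}\sqrt{\sigma H\cV^\pi[\ru]}+2\eta\sqrt{H\cV^\pi[\ru]}+2H\cV^\pi[\ru]\le\frac\eta{10}+\frac\eta5+\frac\eta{50}<\frac\eta2 .
\]
Lemma~\ref{lem:global} supplies $u:\cS\to[0,\eta']$ satisfying~\eqref{eq:u}.

Consider any refresh with valid data in the next stage. We claim that every $e:\cS\to\mathbb R$ with $\spn(e)\le2\eta$ satisfies
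\begin{equation}\label{eq:err}
\big|\hat c(z)-c(z)+\gamma(\hP_z-P_z)(V^*+e)\big|+H\rl(z)\le\xi(z)\qquad\text{for all }z.
\end{equation}
It suffices to check this with the current, smaller value of $\ru$ in the definition of $\xi$. We have $H\rl\le H\ru$ and $|(\hP_z-P_z)e|\le2\eta\,\mathrm{TV}(\hP_z,P_z)\le2\eta\sqrt{\ru(z)}$. It remains to bound $|\hat c(z)-c(z)+\gamma(\hP_z-P_z)V^*|$. If $\ru(z)=1$, this is at most $1+\gamma H=H\ru(z)$. If $\ru(z)<1$, then $n(z)\ge1$ and $\beta(z)=\ru(z)/(24S^2)$, so~\eqref{eq:valid} bounds it by $S^{-1}\sqrt{v(z)\ru(z)/3}+H\ru(z)$. This proves~\eqref{eq:err}.

\noindent\textbf{Parts (a) and (b).}
Apply~\eqref{eq:err} with $e=-u$, and then~\eqref{eq:u}. For all $s$ and $p$,
\begin{align}
\hT_p(V^*-u)(s)&\ge V^*(s)+\psi(s,p)-\gamma P_{s,p}u-\xi(s,p)+H\rl(s,p)\nonumber\\
&\ge(V^*-u)(s)+\tfrac12\psi(s,p)+H\rl(s,p).\label{eq:sub}
\end{align}
Monotonicity of the Bellman operator gives $\hV\ge V^*-u$.

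Next, let $\pi\in\Pi(\eta')$ and $e=2g^\pi+u\in[0,3\eta']$. For $p=\pi(s)$ we have $\gamma P_{s,p}g^\pi=g^\pi(s)-\psi(s,p)$. So~\eqref{eq:err} and~\eqref{eq:u} give
\[
\hT_p(V^*+e)(s)\le V^*(s)+2g^\pi(s)-\psi(s,p)+\gamma P_{s,p}u+\xi(s,p)\le(V^*+e)(s).
\]
Hence $\hV^\pi\le V^*+2g^\pi+u$. Taking $\pi$ optimal yields $|\hV-V^*|\le u\le\eta'$, which is (a). For general $\pi\in\Pi(\eta')$ we obtain $\hat g^\pi\le2g^\pi+2u\le4\eta'$, which is (b).

\noindent\textbf{Part (c).}
Let $f=\hV-V^*+u\in[0,2\eta']$. Inequality~\eqref{eq:sub} can be written as
\[
\tfrac12\psi(s,p)+H\rl(s,p)\le\hpsi(s,p)+f(s)-\gamma\hP_{s,p}f .
\]
Sum this over an admissible leg under $\hP$. The term $\gamma\hP_{s_t,\pi(s_t)}f$ is the conditional mean of $f(s_{t+1})\mathbf 1\{\text{no ring at step }t\}$, and only the last step of a leg can have a ring. The terms in $f$ therefore telescope in expectation to at most $2\eta'$. Writing $\psi_t=\psi(s_t,\pi(s_t))$, we get
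\begin{equation}\label{eq:hatleg}
\hE\sum_{t\in\text{leg}}\Big(\frac{\psi_t}{2H}+\rl(z_t)\Big)\le\frac{6\eta'}H .
\end{equation}
To pass to the true model, toss an extra coin with heads probability $\psi_t/(2H)$ at each step of the leg. By Lemma~\ref{lem:change} and~\eqref{eq:hatleg}, the chance under $P$ of at least one head is at most $12\eta'/H$. After the first head, the expected number of further heads is at most $\|g^\pi\|_\infty/(2H)\le1/2$. So the expected number of heads, which is $\E\sum_t\psi_t/(2H)$, is at most $18\eta'/H$. This is (c).
\end{proof}

\subsection{Policy optimization with optimal exploration}
It remains to bound the length of a stage. When few states are unresolved, trips are long, but few trips are needed. The definition of $\Seff$ balances these two effects.

\begin{lemma}\label{lem:trip}
Suppose Assumption~\ref{asmp} holds and the data are valid at the start of a trip. Then $k\le4\Seff/|U|$. Moreover, given the past, $Z=\min\{1,\sum_{t\in\text{trip}}r(z_t)\}$ has mean at least $\theta/256$.
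\end{lemma}
\begin{proof}
Let $k_0=\lfloor2d(G)/H\rfloor+1$. By~\eqref{eq:Seff}, some optimal policy $\pi$ has $\E^\pi_s\tau_G\le k_0H/2$ for all $s$. Under $\pi$, the number of rings before $G$ is reached has mean at most $k_0/2$, so it is less than $k_0$ with probability at least $1/2$. Thus $k_0$ consecutive travel legs with policy $\pi$ produce a hit or an alarm with probability at least $1/2$ under $P$. By~\eqref{eq:four}, this probability is at least $1/8$ under $\hP$. These legs are admissible by Proposition~\ref{prop:acc}(b), so $w_{k_0}\ge1/8$. Since $|G|>|U|/2$,
\[
k\le k_0\le2\Seff/|G|\le4\Seff/|U| .
\]

By~\eqref{eq:four} again, the travel step actually played ends in a hit or an alarm with probability at least $1/32$. After a hit, the probe raises an alarm with probability at least $\theta/4$. So the trip contains an alarm with probability at least $\theta/128$.

At each step of the trip, the alarm probability is at most $r(z_t)$. Hence the expected number of alarms at steps where the running sum of $r$, including the current term, is at most $1$ is bounded by $\E Z$. The probability that this sum ever exceeds $1$ is also bounded by $\E Z$. Therefore $\theta/128\le2\E Z$.
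\end{proof}

We can now prove the main result. For $\epsilon\in(0,H]$ and $N\ge S$, define
\begin{equation}\label{eq:T}
\mathcal T(N,\epsilon)=C_0\,N A H^2\Big(\frac{\sigma}{\epsilon^2}+\frac{S^2}{\min\{\epsilon,1\}}\Big)\ln^5\Big(\frac{NAH^2}{\epsilon\delta}\Big),
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asmp} holds, and run Algorithm~\ref{alg} from any state. With probability at least $1-\delta$, the following hold simultaneously for all $\epsilon\in(0,H]$ and all $t\ge\mathcal T(\Seff,\epsilon)$.
\begin{enumerate}
\item[(i)] $V^{\pi_t}(s)-V^*(s)\le\epsilon$ for every $s\in\cS$.
\item[(ii)] If a block starts at time $t$, then the total regularized cost paid during that block has conditional expectation at most $V^*(s_t)+\epsilon$, given the past.
\end{enumerate}
\end{theorem}
\begin{proof}
We first fix the good event. Let $Y_1,Y_2,\ldots\in[0,1]$ be adapted, with conditional means $\mu_1,\mu_2,\dots$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{l\le n}(\mu_l/2-Y_l)$ is a supermartingale. By Ville's maximal inequality, with probability at least $1-\delta'$,
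\begin{equation}\label{eq:ville}
\sum_{l\le n}\mu_l\le2\sum_{l\le n}Y_l+2\ln(1/\delta')\qquad\text{for all }n.
\end{equation}
Apply this to the ring indicators with $\delta'=\delta/4$. For each $i\ge1$, apply it also to the variables $Z$ of trips $i,i+1,\dots$ with $\delta'=\delta/(8i^2)$. By Lemma~\ref{lem:valid}, with probability at least $1-\delta$ all these bounds hold and the data are always valid. We work on this event.

Fix $\epsilon$, write $\eta_j=2^{-j}H$, and let $J$ be the least index with $108\eta_J\le\epsilon$. Then $\eta_J>\epsilon/216$. In every stage $j\ge J$, claim (i) follows from $\pi_t\in\hPi$ and Proposition~\ref{prop:acc}(c). For (ii), telescoping $V^*$ shows that the expected cost of a block is $V^*(s_t)$ plus the expected sum of $\psi$ over the block. The block has at most three legs, all admissible, so this sum is at most $108\eta_j\le\epsilon$.

Now let $T\ge1$ be a time at which the action is played in a stage $j<J$. We must show that $T<\mathcal T(\Seff,\epsilon)$. Consider a round with set $U$ and threshold $\theta$, and suppose that $m$ of its trips are completed within the first $T$ steps. For such a trip $l$, let $n_l(z)$ be the count of $z$ at its start, and let $y_l(z)$ be the number of plays of $z$ during it. Put $M_z=24S^2$ for $z\in U\times\cA$ and $M_z=24S$ otherwise, so that $\sum_zM_z\le48S^2A|U|$. Since $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$,
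\[
Z_l\le\iota(T)\sum_zM_z\min\Big\{1,\frac{y_l(z)}{n_l(z)+1}\Big\}\le\iota(T)\sum_zM_z\log_2\frac{n_l(z)+y_l(z)+1}{n_l(z)+1}.
\]
The logarithms telescope over the $m$ trips, so $\sum_lZ_l\le48S^2A|U|\,\iota(T)\log_2(T+1)$. If $m\ge1$, the first of these trips has index $i\le T$, and $\ln(8i^2/\delta)\le2\iota(T)$. Lemma~\ref{lem:trip} and~\eqref{eq:ville} now give
\[
m+1\le C\,S^2A|U|\,\iota(T)^2/\theta .
\]
Each trip has at most $4\Seff/|U|$ blocks. Including a possibly unfinished trip, the round therefore contributes at most $C\Seff S^2A\,\iota(T)^2/\theta$ rings to the first $T$ steps. The size of $U$ has canceled.

By~\eqref{eq:span} and $S\ge2$, the threshold of stage $j$ satisfies
\[
\frac1\theta\le800RH\Big(\frac{\sigma}{S^2\eta_j^2}+\frac1{\eta_j}+1\Big).
\]
By~\eqref{eq:ville}, the first $T$ steps contain at least $T/(2H)-\ln(4/\delta)$ rings. Summing over at most $R$ rounds in each stage $j<J$ yields
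\[
T\le\Lambda\,\iota(T)^2,\qquad \Lambda=CR^2\Seff AH^2\Big(\frac\sigma{\epsilon^2}+\frac{S^2}\epsilon+S^2J\Big).
\]
This implies $T\le C\Lambda\ln^2(\Lambda SA/\delta)$. Each of $R$, $J$ and $\ln(\Lambda SA/\delta)$ is at most $C\ln(\Seff AH^2/(\epsilon\delta))$, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:JL}
Under the assumption~\eqref{eq:mix} of Ju and Lan, the conclusions of Theorem~\ref{thm:main} hold after
\[
\tilde O\Big(A\Big(SH^2+\frac{\ob H}{\unu}\Big)\Big(\frac{\min\{\ob,H\}}{\epsilon^2}+\frac{S^2}{\min\{\epsilon,1\}}\Big)\Big)
\]
samples. For every $\epsilon\in(0,H]$, this is $\tilde O(\ob AH^4\unu^{-3}\epsilon^{-2})$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:compare}. For the last claim, use $S\le1/\unu$ and $1/\min\{\epsilon,1\}\le H^2/\epsilon^2$.
\end{proof}

Since $\ob\le A^{2\ob}$, even the cruder bound improves on~\eqref{eq:JL}. The stage index is observable, so a user with a target $\epsilon$ can stop as soon as $108\eta\le\epsilon$.

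The iterate $\pi_t$ is chosen after seeing $s_t$ and may change at every step. Rapid switching among good policies can be costly, and part (ii) shows that this does not happen here. One can also avoid rapid switching by calling a leg admissible only when its policy lies in $\hPi$, and taking that policy as the iterate. Each block then uses at most three iterates. The theorem and its proof are unchanged, but the planning problems need not be convex.

If travel may be off-policy, Assumption~\ref{asmp} can be dropped. Define $\Sall\le\Seff$ as in~\eqref{eq:Seff}, with the infimum taken over all policies. An MDP is communicating if its diameter $D=\max_{s,q}\inf_\pi\E^\pi_s\tau_{\{q\}}$ is finite. One policy minimizes the expected time to reach a given state from all starting states at once~\cite{puterman}, so
\[
\Sall\le S(1+D/H).
\]

\begin{theorem}\label{thm:off}
Let the MDP be communicating and let $\epsilon\in(0,H]$. Run Algorithm~\ref{alg}, but maximize over all legs $(s,\pi,\rl,G)$ in Step 1. At the start of the first stage with $108\eta\le\epsilon$, return $\hat\pi$. With probability at least $1-\delta$, this uses at most $\mathcal T(\Sall,\epsilon)$ samples and $\hat\pi$ is $\epsilon$-optimal at every state.
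\end{theorem}
\begin{proof}
Proposition~\ref{prop:acc} does not depend on how the learner travels, and $\hat\pi\in\hPi$. In Lemma~\ref{lem:trip}, any policy may now serve as the comparison policy, so $\Sall$ replaces $\Seff$. The counting argument for Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section{Lower bounds for online RL}\label{sec:lower}

\subsection{The leading term is optimal}
Our hard instances use two-state gadgets of the kind introduced by Jaksch et al.~\cite{jaksch}. We place them behind a hub that is slow to leave, and force a return to the hub after about $H$ steps.

\begin{theorem}\label{thm:lower}
Let $S\ge3$ be odd, $A\ge2$, $\gamma\in[1/2,1)$, $m\ge1$, $B\in[1,H]$ and $0<\epsilon\le B/8000$. There is a finite family of MDPs with $h=0$, common costs and a common initial state, such that:
\begin{enumerate}
\item[(a)] In each member, every policy is irreducible and aperiodic, $\Seff\le3mS$ and $\sigma\le9B$.
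\item[(b)] Suppose an online method takes $T$ steps and, on each member, returns a policy that is $\epsilon$-optimal at every state with probability at least $3/4$. Then, for an absolute constant $c_0>0$,
\[
T\ge c_0\,mS\cdot ABH^2/\epsilon^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\lambda=1-\gamma$, $f=1/(4B)$ and $\zeta=2000\epsilon/H$. Then $\lambda\le\min\{1/2,4f\}$ and $\zeta\le B/(4H)\le1/4$.

The states are a hub $o$, where the trajectory starts, and pairs $x_i,y_i$ for $1\le i\le(S-1)/2$. The costs are $1/2$ at $o$, $1$ at $x_i$ and $0$ at $y_i$. With probability $\lambda/m$ the hub moves to a uniformly random other state, and otherwise it stays. Every other state moves to the hub with probability $\lambda$, \emph{flips} to its partner with some probability, and otherwise stays. In the base instance $M_0$, the flip probability is $f(1+\zeta)$ for action 1 at each $x_i$, and $f$ in all other cases. For $a\ne1$, the instance $M_{i,a}$ differs from $M_0$ only in that $(x_i,a)$ flips with probability $f(1+2\zeta)$. Part (a) is verified in Appendix~\ref{app:lower}.

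Consider a policy with value $V$ and mean flip probability $f_i\in[f,3f/2]$ at $x_i$. Put $\kappa=1-\gamma^2\in[\lambda,2\lambda]$ and $\Gamma_i=V(x_i)-V(y_i)$. The Bellman equations read
\begin{equation}\label{eq:gadget}
\kappa V(x_i)=1+\gamma\lambda V(o)-\gamma f_i\Gamma_i,\qquad \kappa V(y_i)=\gamma\lambda V(o)+\gamma f\Gamma_i .
\end{equation}
Subtracting them gives
\begin{equation}\label{eq:Gamma}
\Gamma_i=\frac1{\kappa+\gamma(f+f_i)}\in\Big[\frac2{21f},\frac1f\Big].
\end{equation}
Since $\Gamma_i>0$, an optimal policy uses the largest available flip probability $f_i^*$. If $f_i^*-f_i\ge f\zeta/2$, then $V(o)\ge V^*(o)$ and~\eqref{eq:gadget} imply
\[
V(y_i)-V^*(y_i)\ge\frac{\gamma f}\kappa(\Gamma_i-\Gamma_i^*)=\frac{\gamma^2f}\kappa(f_i^*-f_i)\Gamma_i\Gamma_i^*\ge\frac{H\zeta}{1764}>\epsilon .
\]
So an $\epsilon$-optimal policy plays action 1 at $x_i$ with probability greater than $1/2$ in $M_0$, and at most $1/2$ in $M_{i,a}$. The laws of the output under these two instances are thus at total variation distance at least $1/2$. By Pinsker's inequality, the laws of the histories have KL divergence at least $1/2$.

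The probability of staying at $x_i$ is always at least $1/8$. By the bound $\mathrm{KL}\le\chi^2$, one play of $(x_i,a)$ contributes at most $(2f\zeta)^2(1/f+8)\le3\zeta^2/B$ to the divergence. By the chain rule, the expected number of plays of $(x_i,a)$ under $M_0$ is at least $B/(6\zeta^2)$, for every $i$ and every $a\ne1$.

On the other hand, the expected number of departures from the hub in $T$ steps is at most $\lambda T/m$. Each excursion has mean length $1/\lambda$, whatever actions are played. Hence
\[
\frac Tm\ge\frac{S-1}2\,(A-1)\,\frac B{6\zeta^2},
\]
which proves (b).
\end{proof}

These instances satisfy the assumption of~\cite{julan}. Consider the class of MDPs with $\Seff\le N$ and $\sigma\le9B$, where $N\ge3S$ and the other parameters are as in Theorem~\ref{thm:lower}. For $\epsilon\le\min\{1,B/S^2,B/8000\}$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that its minimax sample complexity is $\tilde\Theta(NABH^2\epsilon^{-2})$. Thus on-policy sampling costs at most logarithmic factors on this class. By Theorem~\ref{thm:off}, the class with $\Sall\le N$ has the same off-policy complexity.

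\subsection{Communication is not enough for on-policy learning}
Theorem~\ref{thm:main} gives $\|g^{\pi_t}\|_\infty=\tilde O(t^{-1/2})$. Without Assumption~\ref{asmp}, the exponent cannot exceed $1/3$, even when the diameter is bounded.

\begin{proposition}\label{prop:third}
Fix $\gamma\in(0,1)$, $\alpha>1/3$ and $C_1>0$. There is a family of three-state MDPs with uniformly bounded diameter such that no method with $a_t\sim\pi_t(s_t)$ satisfies
\[
\Pr\big\{\|g^{\pi_t}\|_\infty\le C_1t^{-\alpha}\text{ for all }t\ge1\big\}\ge3/4
\]
on every member of the family.
\end{proposition}
\begin{proof}
We may assume $\alpha<1$. The states are $o,x,y$, the trajectory starts at $o$, and there are two actions. At $o$, action 1 stays at cost 0, and action 2 moves to $x$ at cost 1. At $x$ the cost is 0, and the next state is $y$ or $o$. It is $y$ with probability $1/2\pm\zeta$ under action 1 and $1/2$ under action 2. State $y$ costs 1 and moves to $o$. The family is indexed by the sign and by $\zeta\in(0,1/4]$. The gap $g^\pi(o)$ is at least the probability of action 2 at $o$. The gap $g^\pi(x)$ is at least $\gamma\zeta$ times the probability of the worse action at $x$.

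Suppose such a method exists. Take $T$ large and $\zeta=3C_1T^{-\alpha}/\gamma$. Halt the method before it acts at any time $1\le t<T$ at which $\pi_t$ gives action 2 at $o$ a probability above $C_1t^{-\alpha}$. For either sign, with probability at least $3/4$ the method is not halted and $\pi_T$ gives the better action at $x$ probability at least $2/3$. So the two laws of the halted history are at total variation distance at least $1/2$. But the halted method visits $x$ only $O(T^{1-\alpha})$ times in expectation, and each visit contributes $O(\zeta^2)$ to the KL divergence. The total is $O(T^{1-3\alpha})\to0$, a contradiction.
\end{proof}

\section{Conclusion}
When an optimal policy is irreducible, on-policy learning from one trajectory has the generative-model rate at high accuracy, with the number of states replaced by $\Seff$. No online method has a better leading term in the worst case. The upper bound rests on two observations: it suffices to cover the near-optimal policies, and halving the set of unresolved states balances the number of trips against their length.

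Three questions remain. The first is whether a model-free method such as SPMD can attain the same rate. The second is the correct size of the lower-order term. The third is whether $\Seff$ has an analogue under linear function approximation that scales with the feature dimension.

\appendix

\section{Missing proof from Section~\ref{sec:basics}}\label{app:basics}
\begin{proof}[Proof of Lemma~\ref{lem:change}]
Let $\mu,\mu'$ be distributions on $\cS$, let $\omega=\Hel(\mu,\mu')$, and let $f:\cS\to[0,1]$. Write
\[
\mu-\mu'=(\sqrt\mu-\sqrt{\mu'})^2+2\sqrt{\mu'}(\sqrt\mu-\sqrt{\mu'})
\]
and sum against $f-\mu'f$. The Cauchy--Schwarz inequality gives $|\mu f-\mu'f|\le\omega^2+2\omega\sqrt{\Var_{\mu'}f}$. The convex function $\phi(x)=(x+x^2)/2$ is $3/2$-Lipschitz on $[0,1]$, where it satisfies $x/2\le\phi(x)\le x$. Hence
\[
\phi(\mu f)\le\phi(\mu'f)+\tfrac32\omega^2+3\omega\sqrt{\Var_{\mu'}f}\le\phi(\mu'f)+\tfrac12\Var_{\mu'}f+6\omega^2=\mu'\phi(f)+6\omega^2 .
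\]
Since $0\le\phi\le1$, it follows that
\begin{equation}\label{eq:onestep}
\phi(K_zf)\le K'_z\phi(f)+r(z).
\end{equation}

For a history $\mathsf h$ of the run, let $f_n(\mathsf h)$ be the expectation under $K$, continuing from $\mathsf h$, of $Y\mathbf 1\{\text{the run stops within }n\text{ further actions}\}$. Let $F(\mathsf h)$ be the expectation under $K'$, continuing from $\mathsf h$, of $Y$ plus the remaining sum of $r$. Put $f_{-1}=0$. We show $\phi(f_n)\le F$ by induction on $n$. By Jensen's inequality we may condition on the next decision and its coins, whose law is the same under both kernels. If the decision is to stop, use $\phi(Y)\le Y$. If it is to play $z$, apply~\eqref{eq:onestep} to $f_{n-1}$ as a function of the next state, and use the induction hypothesis. Finally, let $n\to\infty$ at the initial history and use $\phi(x)\ge x/2$.
\end{proof}

\section{Missing details from Section~\ref{sec:method}}\label{app:method}
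\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Both bounds in~\eqref{eq:valid} are trivial when $n(z)=0$. We may generate the successors of each $z$ in advance as an i.i.d.\ sequence. Fix $z$ and $n\ge1$, and consider the first $n$ successors.

The method of types~\cite[Theorem 11.2.1]{cover} gives $\Pr\{\mathrm{KL}(\hP_z\|P_z)>x\}\le(n+1)^Se^{-nx}$. Take $x=(S+2)\iota(n)/n\le4S\iota(n)/(n+1)$. Bernstein's inequality gives
\[
|(\hP_z-P_z)V^*|\le\sqrt{2v(z)y/n}+2Hy/(3n)
\]
except with probability $2e^{-y}$. Take $y=2\iota(n)$ and use $1/n\le2/(n+1)$. These choices imply~\eqref{eq:valid}, and each of the two failure probabilities is at most $\delta/(8SA(n+1)^2)$. Their sum over $z$ and $n$ is at most $\delta/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compute}]
Solving the empirical MDP gives $\hV$, $\hpsi$ and $\hat\pi$. For each state $s$, let $y_s$ solve the Bellman equation
\[
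y_s(s)=4\eta,\qquad y_s(q)=\min_p\{\hpsi(q,p)+\gamma\hP_{q,p}y_s\}\quad(q\ne s).
\]
Since $\min_p\hpsi(q,p)=0$, we have $0\le y_s\le4\eta$. We claim that
\begin{equation}\label{eq:X}
X(s)=\{p\in\Delta:\hpsi(s,p)+\gamma\hP_{s,p}y_s\le4\eta\}.
\end{equation}
Given $p$ in the right-hand side, let $\pi$ play $p$ at $s$ and a minimizer in the equation for $y_s$ elsewhere. Then $\hpsi(q,\pi(q))+\gamma\hP_{q,\pi(q)}y_s\le y_s(q)$ for all $q$, so $\hat g^\pi\le y_s\le4\eta$. This proves one inclusion and also constructs the iterate.

Conversely, let $\pi\in\hPi$ and put $f(q)=\hat g^\pi(q)+(4\eta-\hat g^\pi(s))\,\hE^\pi_q\gamma^{\tau_{\{s\}}}$. Then $f(s)=4\eta$, and $f(q)=\hpsi(q,\pi(q))+\gamma\hP_{q,\pi(q)}f$ for $q\ne s$. Hence $f\ge y_s$, and
\[
\hpsi(s,\pi(s))+\gamma\hP_{s,\pi(s)}y_s\le\hpsi(s,\pi(s))+\gamma\hP_{s,\pi(s)}f\le\hat g^\pi(s)+(4\eta-\hat g^\pi(s))=4\eta .
\]
This proves~\eqref{eq:X}.

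Now consider legs $(s,\pi,r,G)$. If $s\in G$, the leg is an immediate hit. Otherwise, for $q\notin G$, let $\mu(q,a)$ be the expected number of plays of $(q,a)$ under $\hP$, and let $\mu(q)=\sum_a\mu(q,a)$. By the usual correspondence between policies and occupancy measures~\cite[Section 6.9]{puterman}, the attainable vectors $\mu$ are exactly the nonnegative solutions of
\[
\mu(q)=\mathbf 1\{q=s\}+\gamma\sum_z\mu(z)(1-r(z))\hP_z(q)\qquad(q\notin G).
\]
The policy is recovered as $\pi(q)=\mu(q,\cdot)/\mu(q)$, with $\pi(q)=\hat\pi(q)$ at states where the leg never acts. By~\eqref{eq:X}, admissibility becomes
\[
\mu(q)\big[\hpsi(q,\pi(q))+\gamma\hP_{q,\pi(q)}y_q-4\eta\big]\le0\quad(q\notin G),\qquad \sum_{q\notin G}\mu(q)\hpsi(q,\pi(q))\le4\eta .
\]
The left-hand sides are built from perspectives of continuous convex functions. They are therefore continuous and convex in $\mu$, and linear when $h=0$. The feasible set is compact and contains the occupancy measure of $\hat\pi$. The objectives in line~\ref{line:G} and Step 1 are the linear functions
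\[
\sum_z\mu(z)r(z)\qquad\text{and}\qquad\sum_z\mu(z)\Big[\rl(z)+(1-\rl(z))\big(\gamma\hP_z(G)+(1-\gamma)\hP_zw_{i-1}\big)\Big].\qedhere
\]
\end{proof}

\section{Missing details from Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Under every policy, each state communicates with the hub, and the hub has a self-loop. This gives irreducibility and aperiodicity.

If $o\in G$, then $d(G)\le H$. If $o\notin G$, the next departure from the hub takes at most $(1+m)H\le2mH$ steps in expectation, from any state. Each departure lands in $G$ with probability $|G|/(S-1)$, so $d(G)\le2mHS/|G|$. In both cases $|G|(1+d(G)/H)\le3mS$.

For the span, put $W=V^*-H/2$. Since $\kappa-\gamma\lambda=\lambda$, equations~\eqref{eq:gadget} and~\eqref{eq:Gamma} give
\[
W(y_i)=\frac\gamma{1+\gamma}W(o)-\frac{\Gamma_i^*}2-\frac{\gamma\Gamma_i^*(f_i^*-f)}{2\kappa},\qquad W(x_i)=W(y_i)+\Gamma_i^* .
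\]
Here $\Gamma_i^*/2\le2B$, and the last fraction in the first equation lies between $0$ and $\zeta H\le B/4$. So $|W|\le|W(o)|/2+9B/4$ away from the hub. The Bellman equation at the hub expresses $W(o)$ as the average of $W$ over the other states, multiplied by a factor in $[0,1]$. Hence $\|W\|_\infty\le9B/2$, and $\sigma\le9B$.
\end{proof}

\end{document}
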